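# Dyadic blocks for fast evaluation and root finding with floating-point coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a polynomial of degree $d$ whose coefficients are floating-point numbers with exponents between $-\tau$ and $\tau$. Imbach and Moroz showed that $\widetilde O(d(m+\log\tau))$ bit operations are enough to evaluate $f$ at $d$ such numbers, with error $2^{-m}$ relative to the sum of the moduli of its terms. The same bound holds for computing $m$ bits of each root whose relative condition number is at most $2^m$. We give a simpler proof of both theorems. It cuts the Newton polygon into dyadic blocks, obtains local approximations by sampling on circles, and locates the roots with a single Rouché estimate. Apart from fast arithmetic, it uses only the classical algorithms for multipoint evaluation and approximate factorization, applied in degree $O(m+\log d)$.

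&nbsp;

A floating-point number with $m$ significant bits and exponent between $-\tau$ and $\tau$ occupies $O(m+\log\tau)$ bits. An algorithm on polynomials with such coefficients should ideally be quasi-linear in the input size $d(m+\log\tau)$.

The classical bounds for multipoint evaluation [8, 9] and factorization [13] are stated for fixed-point numbers, and they are quadratic in $d$ when the precision is small. Moroz [12] removed the quadratic term, for evaluation and for well-conditioned roots, by approximating $f$ with polynomials of low degree on small disks. His bounds remain linear in $\tau$.

The Newton polygon is the usual tool for coefficients of very different sizes. It guides the rescalings in van der Hoeven's multiplication algorithm [6], recently simplified by Bui [4]. Anton, Mihalache and Vigneron [1] use it to select the monomials that matter at a given point. Imbach and Moroz [7] combined it with the disks of [12] and reached the bound $\widetilde O(d(m+\log\tau))$. Theirs is the only earlier proof of this bound that we know.

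We keep their plan: approximate $f$ on rings, then on sectors, then factor the approximations. Each of the three arguments is replaced by a simpler one.

1. In [7], the rings are found by sweeping a tangent along the Newton polygon, and their total size is bounded by comparing areas. Here they are attached to the dyadic blocks of indices, so it is enough to count the blocks.
2. In [7], the approximations on sectors need fast composition of power series and Taylor shifts. Here they are interpolants, computed with the multipoint routine that evaluation needs anyway. Cauchy's inequality bounds their error.
3. In [7], root finding rests on Kantorovich's theory, on a bound for the distance to the nearest root, and on estimates for the derivatives of the approximations. Here one Rouché estimate gives existence, uniqueness and completeness.

The price is a factor $\log d$ in the size of the piecewise approximation, which leaves the theorems unchanged. Our constants are large, and we make no claim about practical speed.

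Several ingredients are borrowed. The decay of the terms of a series away from the largest one is the starting point of Wiman–Valiron theory [5]. Dyadic subdivisions guided by convex hulls are used for min-plus convolution in [3]. Sampling on a circle to obtain Taylor coefficients goes back at least to Lyness and Moler [10], and Rouché's theorem is a standard certificate for roots [11]. From [12] we take the grouping of monomials by residue classes and the small perturbation made before factoring.

Section 1 states the results. Sections 2 and 3 build the piecewise approximation. Section 4 applies it to evaluation and Section 5 to root finding.

## 1 Preliminaries

The input is $f(z)=f_0+\dots+f_dz^d$. As in [7], exponents are bounded in both directions: a floating-point number *of range* $\tau\ge2$ is zero or has modulus in $[2^{-\tau},2^\tau]$. Mantissas may have any length, since we read only their leading bits. We count bit operations with random access to memory, and $\widetilde O$ hides polylogarithmic factors.

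*Notations.* We write $\log$ for $\log_2$, and $D(x,\rho)$ for the closed disk of center $x$ and radius $\rho$. For a polynomial $q$, let $\widetilde q(r)=\sum|q_j|r^j$ and $\|q\|_1=\widetilde q(1)$.

### 1.1 Relative condition number

A relative perturbation of size $2^{-m}$ of the coefficients can move $f(z)$ by $2^{-m}\widetilde f(|z|)$. This is the accuracy we ask of an evaluation. The relative condition number of a root $\zeta\ne0$ is
$$\operatorname{cond}(f,\zeta)=\frac{\widetilde f(|\zeta|)}{|\zeta f'(\zeta)|},$$
and it is infinite at a multiple root.

A power of $z$ dividing $f$ can be set aside. This changes neither these condition numbers nor errors measured against $\widetilde f$, and the root $0$ is known exactly. In the proofs we therefore assume $f_0f_d\neq0$ and $d\ge1$.

### 1.2 Newton polygon

For each $f_j\ne0$, read from its exponent an integer $a_j$ with $2^{a_j-2}\le|f_j|\le2^{a_j}$. The Newton polygon is the lower convex hull of the points $(j,-a_j)$. As these points are sorted, it is computed exactly with $O(d)$ operations on integers of $O(\log(d\tau))$ bits.

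Let $h_j$ be its height at $j$. Its slopes $s_j=h_j-h_{j-1}$, for $1\le j\le d$, are nondecreasing rational numbers. We put $s_0=-\infty$, and $s_j=+\infty$ for $j>d$. For $0\le j\le d$, define
$$\mu_j(s)=2^{js-h_j},\qquad \mu(s)=\max_j\mu_j(s).$$
The maximum is attained at a vertex of the polygon, where $h_j=-a_j$. Hence, for $|z|=2^s$,
$$|f_jz^j|\le\mu_j(s)\le\mu(s)\le4\widetilde f(|z|).\tag{1}$$
For $1\le j\le d$ we also have
$$\mu_j(s)=2^{s-s_j}\mu_{j-1}(s).\tag{2}$$

### 1.3 Classical algorithms

Arithmetic operations, exponentials and logarithms with $L$ bits cost $\widetilde O(L)$ bit operations [2]. A discrete Fourier transform of length $n=2^k$, with entries of modulus at most $2^L$ and absolute error $2^{-L}$, costs $\widetilde O(nL)$ [14]. We need two further results, both also used in [7].

**Proposition 1** (Kirrinnis [8]; see [9, Theorem 9]). *A polynomial $q$ of degree at most $\delta$ with $\|q\|_1\le2^L$ can be evaluated at $\delta$ points of modulus $O(1)$, with absolute error $2^{-L}$, in $\widetilde O(\delta(\delta+L))$ bit operations.*

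**Proposition 2** (Pan [13]; see [11, Theorem 2]). *Let $q$ have degree $\delta$ and all its roots in $D(0,1)$, and let $L\ge\delta\log\delta$. In $\widetilde O(\delta L)$ bit operations one can compute complex dyadic numbers $t_1,\dots,t_\delta$ of $O(L)$ bits such that $\|q-q_\delta\prod_i(t-t_i)\|_1\le2^{-L}\|q\|_1$.*

### 1.4 Main results

The following are Theorems 1.1 and 1.2 of [7]. In both, $f$ has degree $d$ and complex floating-point coefficients of range $\tau$, and $m$ is a positive integer.

**Theorem 1** (Evaluation). *In $\widetilde O(d(m+\log\tau))$ bit operations one can compute a piecewise polynomial function $f_{pw}$ such that*
$$|f(z)-f_{pw}(z)|\le2^{-m}\widetilde f(|z|)\quad\text{for all }z\in\mathbb C.$$
*At floating-point numbers $z$ of range $\tau$, a value within $2^{-m}\widetilde f(|z|)$ of both $f_{pw}(z)$ and $f(z)$ can then be obtained*

*(i) for one point in $\widetilde O(m(m+\log\tau))$ bit operations, if $m>\log d$;*

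*(ii) for $d$ points in $\widetilde O(d(m+\log\tau))$ bit operations.*

**Theorem 2** (Root finding). *In $\widetilde O(d(m+\log\tau))$ bit operations one can approximate a set of distinct nonzero roots of $f$, each with relative error at most $2^{-m}$. This set contains every root with $\operatorname{cond}(f,\zeta)\le2^m$, and only roots with $\operatorname{cond}(f,\zeta)\le2^{m+3}$.*

*Suppose moreover that the nonzero roots are simple, and let $\kappa$ be the maximum of $1$ and their condition numbers. Then all the roots can be approximated with relative error $2^{-m}$ in $\widetilde O(d(m+\log\tau+\log\kappa))$ bit operations, without prior knowledge of $\kappa$.*

Our working precision $b$ is the least power of two such that
$$b\ge m+\log d+7.$$

## 2 Piecewise approximation over rings

We cover the plane with rings of different *scales* $n$. On a ring of scale $n\ge2$, fewer than $3n$ monomials matter, and $\log|z|$ varies by $O(b/n)$. On a ring of scale $1$, a single monomial matters.

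A ring is stored as its scale $n\le2d$, which is a power of two, an index $\ell$, two positive numbers $r,C$ with rational logarithms, and a polynomial $p$. This polynomial has degree less than $3n$ and coefficients of modulus at most $1$, and it is constant if $n=1$.

**Lemma 1.** *In $\widetilde O(d(b+\log\tau))$ bit operations one can compute a family of rings, with the coefficients of each $p$ to any prescribed precision $O(b)$, such that*

*(i) the sum of the scales is $O(d\log d)$.*

*Each real number $s$ selects one ring, through $O(\log d)$ comparisons with rational numbers. If $\bigl|\log|z|-s\bigr|\le1/d$, then this ring and $y=z/r$ satisfy*

*(ii) $|f(z)-Cy^\ell p(y)|\le2^{-m-3}\widetilde f(|z|)$;*

*(iii) $2^{-6b/n}\le|y|\le1$, if $n\ge2$;*

*(iv) $C|y|^\ell\le2^{19b}\widetilde f(|z|)$.*

### 2.1 Algorithm

Let $N\le2d$ be the least power of two greater than $d$. A *block* is a set of integers $B=[j,j+n)\subseteq[0,N)$, where $n$ is a power of two and $j$ is a multiple of $n$. To it we attach an open interval, possibly empty, and a window of indices:
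$$I_B=\Bigl(s_j+\frac bn,\ s_{j+n}-\frac bn\Bigr),\qquad W_B=\{0\le i\le d:\ j-n<i<j+2n-1\}.$$

**Algorithm 1: Rings.** For each block $B=[j,j+n)$ with $I_B\neq\emptyset$:

1. If $n=1$, create one ring, with $r=1$.
2. If $n\ge2$, create one ring for each finite $\sigma$ among $s_j,\ s_{j+n/2},\ s_{j+n}$, with $r=2^{\sigma+3b/n}$.
3. For each of these rings, set
$$\ell=\min W_B,\qquad C=\max_{i\in W_B}\mu_i(\log r),\qquad p(y)=\frac1C\sum_{i\in W_B}f_ir^iy^{i-\ell}.$$

By (1), the coefficients of $p$ have modulus at most $1$. If $n=1$, then $W_B=\{j\}$.

To select a ring for $s$, start from the block $[0,N)$, whose interval is $\mathbb R$. As long as $s$ lies in the interval of one of the two halves of the current block, move to that half. The descent stops at a block $B=[j,j+n)$ with $s\in I_B$. If $n=1$, select its ring.

If $n\ge2$, then $s$ lies between two consecutive members of $s_j,s_{j+n/2},s_{j+n}$. The interval of the corresponding half consists of the points between them that are more than $2b/n$ away from both, and it does not contain $s$. So one of the three numbers, say $\sigma$, satisfies $|s-\sigma|\le2b/n$. Select the ring of the first such $\sigma$.

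### 2.2 Correctness

Let $0\le i\le d$ with $i\notin W_B$. There are two cases.

- If $i\le j-n$, the $n$ slopes $s_{i+1},\dots,s_{i+n}$ are at most $s_j<s-b/n$. By (2), $\mu_i(s)\le2^{-b}\mu_{i+n}(s)$.
- If $i\ge j+2n-1$, the $n$ slopes $s_{i-n+1},\dots,s_i$ are at least $s_{j+n}>s+b/n$. By (2), $\mu_i(s)\le2^{-b}\mu_{i-n}(s)$.

In both cases $\mu_i(s)\le2^{-b}\mu(s)$. Replacing $s$ by $\log|z|$ changes each side by a factor of at most $2$, so (1) gives $|f_iz^i|\le2^{4-b}\widetilde f(|z|)$. The difference $f(z)-Cy^\ell p(y)$ is the sum of at most $d$ such terms. This proves (ii).

If $n\ge2$, then $1/d\le b/n$, and hence $\bigl|\log|z|-\sigma\bigr|\le3b/n$. This is (iii).

Finally, choose $i\in W_B$ with $C=\mu_i(\log r)$. Then $C|y|^i=\mu_i(\log|z|)\le4\widetilde f(|z|)$. If $n=1$, we have $i=\ell$. Otherwise $i-\ell<3n$, and (iii) gives $|y|^{\ell-i}\le2^{18b}$. This proves (iv).

### 2.3 Complexity

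There are $N/n$ blocks of length $n$, each with at most three rings. The scales therefore sum to at most $3N(1+\log N)$, which is (i).

Each coefficient of each $p$ is some $f_i$ times a power of two whose exponent is a rational number of $O(\log(d\tau b))$ bits. It costs $\widetilde O(b+\log\tau)$ bit operations, and there are $O(d\log d)$ coefficients in all. ∎

## 3 Piecewise approximation over angular sectors

When $n\le b$, the degree of $p$ is already $O(b)$. When $n>b$, the ring is a thin neighborhood of a circle. We cover it with $K=n/b$ disks and interpolate $p$ on each of them. Put $\omega=e^{2\pi\mathrm i/K}$ and
$$P_k(t)=p\bigl(\omega^k(1+8t/K)\bigr),\qquad0\le k<K.$$

**Lemma 2.** *For a ring of scale $n>b$, one can compute in $\widetilde O(nb)$ bit operations polynomials $g_0,\dots,g_{K-1}$ of degree less than $128b$, with dyadic coefficients of $O(b)$ bits, such that*
$$\|g_k\|_1\le2^{O(b)}\qquad\text{and}\qquad\|P_k-g_k\|_1\le2^{-20b}.$$

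### 3.1 Algorithm and complexity analysis

Let $M=128b$, and let $G_k=P_k\bmod(t^M-1)$. This is the interpolant of $P_k$ at the $M$-th roots of unity $\xi_j$. Write $p(y)=\sum_{v<K}y^vQ_v(y^K)$, where $\deg Q_v<3b$. With $x_j=1+8\xi_j/K$, we have
$$P_k(\xi_j)=\sum_{v<K}\omega^{kv}\,x_j^v\,Q_v(x_j^K).$$

**Algorithm 2: Sectors.**

1. For each $v<K$, evaluate $Q_v$ at the $M$ points $x_j^K$, using Proposition 1.
2. Multiply each $Q_v(x_j^K)$ by $x_j^v$.
3. For each $j<M$, obtain the values $P_k(\xi_j)$ by a Fourier transform of length $K$.
4. For each $k<K$, obtain $G_k$ by an inverse Fourier transform of length $M$. Call the computed result $g_k$.

We have $|x_j^v|\le e^8$ for $v\le K$, and $K\le2^b$. So all the numbers involved have modulus at most $2^{O(b)}$, and each of the four steps magnifies absolute errors by at most $2^{O(b)}$. A precision of $O(b)$ bits thus ensures $\|g_k-G_k\|_1\le2^{-21b}$. Each step costs $\widetilde O(Kb^2)=\widetilde O(nb)$ bit operations.

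### 3.2 Correctness

On the circle $|t|=2$, using $3n\le2^b$, we get
$$|P_k(t)|\le3n(1+16/K)^{3n}\le3n\,e^{48b}\le2^{71b}.$$
By Cauchy's inequality, the coefficient of $t^i$ in $P_k$ has modulus at most $2^{71b-i}$. Reduction modulo $t^M-1$ only moves the coefficients of index $i\ge M$ to lower indices. Therefore
$$\|G_k\|_1\le2^{71b+1},\qquad\|P_k-G_k\|_1\le2\sum_{i\ge M}2^{71b-i}=2^{2-57b}.$$
Lemma 2 follows. ∎

## 4 Evaluation

A *piece* is a polynomial $\phi(z)=Cy^\ell g(t)$, where $y=z/r$ and $t$ is an affine function of $y$. Each ring gives one or several pieces:

- if $n=1$, take $t=0$ and $g=p$;
- if $2\le n\le b$, take $t=y$ and $g=p$;
- if $n>b$, define $t$ by $y=\omega^k(1+8t/K)$ and take $g=g_k$, for each $k<K$.

In the first two cases, $p$ is rounded with error at most $2^{-20b}$ in the norm $\|\cdot\|_1$.

A point $z_0=2^se^{2\pi\mathrm i\theta}$ *selects* a piece as follows. The ring is the one selected by $s$, and in the third case $k=\lfloor K\theta+1/2\rfloor\bmod K$.

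**Corollary 1.** *All the pieces can be computed in $\widetilde O(d(m+\log\tau))$ bit operations. The polynomials $g$ have degree $O(b)$, norm at most $2^{O(b)}$, and $O(d\log d)$ coefficients in total. If $z_0$ selects $\phi$, then every $z\in D(z_0,|z_0|/(2d))$ satisfies*
$$|t|\le1,\qquad C|y|^\ell\le2^{19b}\widetilde f(|z|),\qquad|f(z)-\phi(z)|\le2^{-m-2}\widetilde f(|z|).$$

*Proof.* A ring of scale $n$ contributes at most $128n$ coefficients, and Lemma 2 is applied to it at cost $\widetilde O(nb)$ if $n>b$. The bounds on size and cost follow from Lemma 1(i).

On the disk we have $\bigl|\log|z|-s\bigr|\le1/d$, so Lemma 1 applies. It gives the second inequality, and also $|t|\le1$ when $n\le b$. When $n>b$, the point $y_0=z_0/r$ satisfies $2^{-6/K}\le|y_0|\le1$, and $K\le d$. Hence
$$|y-\omega^k|\le|y-y_0|+(1-|y_0|)+\frac\pi K\le\frac{1/2+6\ln2+\pi}K<\frac8K,$$
and again $|t|\le1$. Replacing $p(y)$ by $g(t)$ thus adds at most $2^{19b}2^{-20b}\widetilde f(|z|)\le2^{-m-3}\widetilde f(|z|)$ to the error in Lemma 1(ii). ∎

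Define $f_{pw}(z)$ as the value at $z$ of the piece selected by $z$, and put $f_{pw}(0)=f_0$. The corollary proves the first assertion of Theorem 1.

*Evaluation at one point.* Given $z\neq0$, compute dyadic numbers $s,\theta$, with $O(\log d)$ bits after the binary point, such that $z_0=2^se^{2\pi\mathrm i\theta}$ satisfies $z\in D(z_0,|z_0|/(2d))$. The piece $\phi$ selected by $z_0$ is found by exact comparisons.

Compute $Cy^\ell$ in floating point, and $t$ and $g(t)$ in fixed point. By the bounds of the corollary, $O(b)$ bits are enough to obtain $\phi(z)$ within $2^{-m-2}\widetilde f(|z|)$. Both $\phi(z)$ and $f_{pw}(z)$ lie within this same distance of $f(z)$, so the result has the accuracy required in Theorem 1.

*Complexity analysis.* Apart from $g(t)$, each point takes $O(\log d)$ operations on numbers of $O(b+\log\tau)$ bits. Horner's rule gives $g(t)$ in $\widetilde O(b^2)$ bit operations. Since $b=O(m)$ when $m>\log d$, this proves (i).

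For $d$ points, sort them by piece. If $g$ has $\delta$ coefficients and receives $\nu$ points, then $\lceil\nu/\delta\rceil$ calls to Proposition 1 cost $\widetilde O((\nu+\delta)b)$. The sum over all pieces is $\widetilde O(db)$, which proves (ii). ∎

## 5 Root finding

We factor every piece, and keep the points found at which $f$ is small and $f'$ is not. Put
$$\varepsilon=2^{-m-5-2\lceil\log d\rceil},\qquad\text{so that}\qquad d^2\varepsilon\le2^{-m-5}\le1/64.$$
In this section the pieces are built for the accuracy $m'=5\log(1/\varepsilon)$ in place of $m$, and $b=O(m+\log d)$ is the corresponding working precision.

**Algorithm 3: Roots.**

- **A.** Compute the pieces of Corollary 1 for the accuracy $m'$.
- **B.** For each piece with nonconstant $g$, compute a product of linear factors $\dot g$ with $\|g-\dot g\|_1\le2^{-20b}$. Convert each root $t$ of $\dot g$ into the corresponding point $z$. If $z\ne0$, round it with relative error at most $\varepsilon^4$, and call the result a *candidate*.
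- **C.** For each candidate $x$, compute approximations $A_0,A_1,S$ of $|f(x)|$, $|xf'(x)|$, $\widetilde f(|x|)$, with errors at most $\varepsilon^3\widetilde f(|x|)/8$. *Accept* $x$ if
$$A_0\le\varepsilon^3S/2\qquad\text{and}\qquad A_1\ge2^{-m-1}S.$$
- **D.** Among accepted candidates that approximate the same root, keep one.

**Lemma 3.** *(i) For each accepted $x$, the disk $D(x,\varepsilon|x|)$ contains exactly one root $\zeta_x$ of $f$. It satisfies $|\zeta_x-x|\le\varepsilon^2|x|$ and $\operatorname{cond}(f,\zeta_x)\le2^{m+3}$.*

*(ii) Each root $\zeta$ with $\operatorname{cond}(f,\zeta)\le2^m$ equals $\zeta_x$ for some accepted $x$.*

### 5.1 A Rouché estimate

For $j\le d$ and $d|u|\le1$, the binomial expansion gives
$$|(1+u)^j-1-ju|\le e^{d|u|}-1-d|u|\le d^2|u|^2.$$
Summing over the monomials of $f$, we obtain
$$|f(x(1+u))-f(x)-uxf'(x)|\le d^2|u|^2\widetilde f(|x|).\tag{3}$$
The same inequality gives $|(1+u)^j-1|\le2d|u|$, and hence:

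> **(4)** From $z=x$ to $z=x(1+u)$, each of $|f(z)|$, $|zf'(z)|$ and $\widetilde f(|z|)$ changes by at most $2d^2|u|\,\widetilde f(|x|)$.

**Lemma 4.** *Let $x\ne0$, $F=\widetilde f(|x|)$ and $0<\rho\le\varepsilon$, and assume $|xf'(x)|\ge2^{-m-2}F$. Let $\psi$ be a polynomial such that*
$$|\psi(z)-f(z)+f(x)|\le\rho\varepsilon F\qquad\text{whenever }|z-x|=\rho|x|.$$
*Then $\psi$ has exactly one zero in $D(x,\rho|x|)$, counted with multiplicity.*

*Proof.* On that circle, (3) gives
$$|\psi(z)-(z-x)f'(x)|\le(\rho\varepsilon+d^2\rho^2)F\le2d^2\varepsilon\rho F<2^{-m-2}\rho F\le|(z-x)f'(x)|.$$
Rouché's theorem concludes. ∎

### 5.2 Every accepted point isolates a root

Let $x$ be accepted and $F=\widetilde f(|x|)$. The tests of step C imply
$$|f(x)|\le\varepsilon^3F\qquad\text{and}\qquad|xf'(x)|\ge2^{-m-2}F.$$
So Lemma 4 applies to $\psi=f$, both with $\rho=\varepsilon$ and with $\rho=\varepsilon^2$. This gives the root $\zeta_x$ and its location. By (4), $|\zeta_xf'(\zeta_x)|$ and $\widetilde f(|\zeta_x|)$ differ from $|xf'(x)|$ and $F$ by at most $2d^2\varepsilon^2F\le2^{-m-10}F$. Hence $\operatorname{cond}(f,\zeta_x)\le2^{m+3}$, and Lemma 3(i) is proved.

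### 5.3 Every well-conditioned root is found

Let $\operatorname{cond}(f,\zeta)\le2^m$ and $F=\widetilde f(|\zeta|)$. Take the piece selected by $\zeta$, and let $\psi(z)=Cy^\ell\dot g(t)$, with $\dot g=g$ if $g$ is constant. On $D(\zeta,\varepsilon^4|\zeta|)$, Corollary 1 and (4) give
$$|\psi(z)-f(z)|\le(2^{-m'-2}+2^{-b})\widetilde f(|z|)\le\varepsilon^5F.$$
By Lemma 4 with center $\zeta$ and $\rho=\varepsilon^4$, the polynomial $\psi$ has exactly one zero in this disk. The disk does not contain $0$, so this zero comes from a root of $\dot g$. Step B therefore produces a candidate $x$ with $|x-\zeta|\le3\varepsilon^4|\zeta|$.

By (4), the three quantities of step C change by at most $6d^2\varepsilon^4F\le\varepsilon^3F/8$ between $\zeta$ and $x$. Thus $A_0,A_1,S$ are within $\varepsilon^3F/3$ of $0$, $|\zeta f'(\zeta)|$ and $F$ respectively. It follows that $2F/3\le S\le4F/3$, and then that
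$$A_0\le\varepsilon^3F/3\le\varepsilon^3S/2,\qquad A_1\ge\tfrac23\,2^{-m}F\ge2^{-m-1}S.$$
So $x$ is accepted. Since $\zeta\in D(x,\varepsilon|x|)$, we have $\zeta=\zeta_x$. This proves Lemma 3(ii). ∎

### 5.4 Complexity

We check that each step costs $\widetilde O(d(m+\log\tau))$ bit operations. For step A, this is Corollary 1.

*Step B.* Let $g$ have $\delta=O(b)$ coefficients. Put $\eta=2^{-20b-1}$ and $q(t)=g(t)+\eta t^{2\delta}$. Let $R\ge2$ be the least power of two such that $\eta R^\delta$ is at least the bound $2^{O(b)}$ on $\|g\|_1$. Then $R^{2\delta}\le2^{O(b)}$.

For $|t|\ge R$ we have $|g(t)|\le\|g\|_1|t|^{\delta-1}<\eta|t|^{2\delta}$. So $q(Rt)$ has all its roots in the unit disk, and its norm is at most $2^{O(b)}$. Proposition 2 factors it with absolute error $\eta$ in $\widetilde O(\delta b)$ bit operations. Substituting $t/R$ for $t$ does not increase the error, and yields $\dot g$.

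Over all pieces, the cost is $\widetilde O(db)$ and there are $O(d\log d)$ candidates. Each comes from a nonzero dyadic number of $\widetilde O(b)$ bits multiplied by $r$ or $r\omega^k$. Its range is thus $O(\tau)+\widetilde O(b)$, and its conversion costs $\widetilde O(b+\log\tau)$.

*Step C.* Apply Theorem 1(ii), with accuracy $O(b)$ and in $O(\log d)$ batches, to $f$ and $zf'$ at the points $x$, and to $\widetilde f$ at the points $|x|$. The moduli of the terms of $zf'$ sum to at most $d\widetilde f$. Rounding $|f_j|$ and $|x|$ to $O(b)$ bits is harmless by (4).

*Step D.* Label each accepted $x$ with two integers that are within $1$ of
$$\frac{\ln|x|}{2\pi\varepsilon^2}\qquad\text{and}\qquad\frac{\arg x}{2\pi\varepsilon^2},$$
the second being taken modulo $\varepsilon^{-2}$. Call two labels neighbors if they differ by at most $2$ in each coordinate.

If $\zeta_x=\zeta_{x'}$, then $|\ln(x'/x)|\le3\varepsilon^2$, so the labels are neighbors. Conversely, if the labels are neighbors, then $x'=xe^w$ with $|w|\le36\varepsilon^2$. This gives $|\zeta_{x'}-x|\le40\varepsilon^2|x|\le\varepsilon|x|$, and so $\zeta_{x'}=\zeta_x$ by Lemma 3(i).

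It therefore suffices to insert the labels one by one in a balanced search tree, discarding a candidate whenever one of its $25$ neighboring labels is already present. Each label has $O(b+\log\tau)$ bits.

*Proof of Theorem 2.* The first assertion follows from Lemma 3 and the bounds above, since $|x-\zeta_x|\le\varepsilon^2|x|\le2^{-m}|\zeta_x|$.

For the second, run Algorithm 3 with the parameters $m,2m,4m,\dots$ until it returns $d$ points. These approximate distinct roots, hence all of them. This happens at the latest when the parameter reaches $\log\kappa$, so the total cost is $\widetilde O(d(m+\log\tau+\log\kappa))$. ∎
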